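# Arbitrarily Small Differences in Energy Cost Can Make Consensus Provision Cycle in Blockchain Networks with Shards

Claude

*Autonomous unpublished manuscript*

**Abstract**—The choice of processors among sharded blockchains has been modeled as an evolutionary game in which everyone pays the same price for a proof-of-work solution. We study how far the stability of this game extends when the price varies across finitely many classes of processors, for blockchains with distinct fees. The Nash equilibrium remains unique and locally asymptotically stable under the replicator dynamics, but global convergence can fail however little the prices differ. For every open interval of prices, there is an open and dense set of $C^1$ cost functions for which some instance with prices in that interval has an open set of interior states converging to periodic orbits. The construction gives no bound on the numbers of blockchains and classes. The dense set cannot be replaced by the set of all cost functions. Under two shape conditions, met by the logarithmic cost in the original example, every interior solution converges as long as all classes make a profit at the equilibrium.

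**Index Terms**—Permissionless blockchains, sharding, evolutionary game, heterogeneous processors, periodic orbits

## I. Introduction

Sharding protocols such as ELASTICO [2] divide the processors of a permissionless blockchain into committees that validate transactions in parallel. When several such blockchains coexist, processors migrate toward the profitable ones, and the security of each blockchain depends on how many stay. Ni, Wang, Kim, Wang and Niyato [1] modeled this migration by the replicator dynamics. They determined all rest points and showed that at most one can be asymptotically stable. Their processors are identical, so the game has a strictly concave potential and every interior solution converges [3], [4].

In practice, processors pay different prices for energy. The model then becomes a nonatomic congestion game on parallel links with class-specific payoffs, and the potential is in general lost. Known results suggest that stability should survive. Such games have unique equilibrium payoffs [5], and the logit dynamics converge globally in all of them [6]. The examples of nonconvergence that we know rely on other features: finitely many players making discrete moves [7], discrete time with large steps [8], or atomic users who split their traffic [9]. To our knowledge, no attracting cycle of the continuous-time replicator dynamics was known for nonatomic users on parallel links.

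In this paper, we change one assumption of [1] and let the cost of a proof-of-work (PoW) solution depend on the class of the processor. For distinct fees, we prove the following.

1. Exactly one rest point is asymptotically stable (Theorem 1).
2. It attracts all interior states if the cost function $h$ is concave, $(x+\tau)h(x)$ is convex, and all classes make a profit at the equilibrium (Theorem 2). Here $\tau$ is the operators' share.
3. Fix any open interval of unit costs. For an open and dense set of $C^1$ cost functions, some profitable instance with unit costs in that interval has an open set of states that converge to periodic orbits (Theorem 3).

The third result is the main one. It shows that under the hypotheses of [1] on $h$, no positive tolerance on the spread of costs guarantees global convergence. Theorem 1 shows that local analysis cannot detect the failure.

## II. Preliminaries of Sharded Blockchains

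Consider an ELASTICO network with $n$ processors and committees of size $c$. In one epoch, each processor solves $f(n)$ puzzles on average, each taking time $T$ and costing $\varsigma$. Consensus takes a further time $g(c)$. If the network holds a fraction $x$ of $N$ processors, the cost of a processor per unit time is
$$h(x)=\frac{\varsigma f(Nx)}{Tf(Nx)+g(c)}.$$
The analysis in [1] assumes only that $f$ is continuously differentiable and increasing, with $f(0)=0$. Accordingly, we work with
$$\mathcal H=\{h\in C^1[0,1]:\ h(0)=0,\ h'>0\}$$
in the $C^1$ topology. Every $h\in\mathcal H$ arises from such an $f$ when $\varsigma>Th(1)$.

## III. System Model and Problem Formulation

### A. Payoff Functions

There are $M$ blockchains with distinct fees $\alpha_i>0$, and $K$ classes of processors. Class $k$ has mass $m_k>0$, with $\sum_km_k=1$, and pays $s_k\varsigma$ per PoW solution. We call $s_k>0$ its *unit cost* and take the unit costs to be distinct.

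The state $\mathbf x=(x_{ki})$ lists the mass of each class on each blockchain. It is *interior* if all its entries are positive. The *load* of blockchain $i$ is $x_i=\sum_kx_{ki}$, and the payoff of class $k$ there is
$$u_{ki}=\frac{\alpha_i}{x_i+\tau}-s_kh(x_i),\qquad \tau>0. \tag{1}$$

### B. Dynamical System Formulation

Each class follows the replicator equations
$$\dot x_{ki}=x_{ki}(u_{ki}-\bar u_k),\qquad \bar u_k=\frac1{m_k}\sum_jx_{kj}u_{kj}. \tag{2}$$
The case $K=1$, $s_1=1$ is the system of [1].

A state is a *Nash equilibrium* if each class uses only blockchains that maximize its payoff. One exists by Kakutani's theorem. The game is *profitable* if all classes have positive payoff at the equilibrium.

## IV. Analysis of the Game

### A. Uniqueness and Asymptotic Stability of the Equilibrium

Fix a Nash equilibrium $\mathbf x^*$. Put $Y_i=x_i^*+\tau$, $r_i=\alpha_i/Y_i$, $\tilde h(X)=h(X-\tau)$, and
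$$U(s)=\max_i\big(r_i-s\tilde h(Y_i)\big),\qquad s>0.$$
These $M$ lines are distinct because the fees are. Outside finitely many breakpoints the maximizer is unique, and we write $Y=Y(s)$ and $r=r(s)$ for its data. Since $U$ is convex, $Y$, $r$ and the fee $rY$ are nonincreasing in $s$.

Define $\Omega$ and a continuous weight $W>0$ by
$$\Omega(s)=s+\frac{r}{Y\tilde h'(Y)},\qquad W'=\frac W\Omega .$$
Then $W$ is increasing, and $\Omega/W$ is constant between breakpoints. We use a weighted form of the usual relative entropy [10],
$$\mathcal V=\sum_k\frac1{W(s_k)}\sum_ix^*_{ki}\ln\frac{x^*_{ki}}{x_{ki}}\ \ge0 .$$
Along (2),
$$\dot{\mathcal V}=-\sum_{k,i}(x_{ki}-x_{ki}^*)\,\phi_{ki}(x_i),\qquad \phi_{ki}=\frac{U(s_k)-u_{ki}}{W(s_k)}. \tag{3}$$

**Theorem 1.** *For every $h\in\mathcal H$, the Nash equilibrium is unique and asymptotically stable. No other rest point of (2) is stable.*

*Proof.* The uniqueness argument follows [5]. Call $(k,i)$ *tight* if $i$ attains $U(s_k)$.

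The tight pairs form a forest. Otherwise, take the smallest unit cost on a cycle. Its two neighboring blockchains would both attain $U$ on a nondegenerate interval, although their lines are distinct.

A matrix supported on a forest is determined by its row and column sums. Hence
$$\|\mathbf x-\mathbf x^*\|\le C(\|\delta\|+\mu), \tag{4}$$
where $\delta_i=x_i-x_i^*$ and $\mu$ is the mass that $\mathbf x$ puts on pairs that are not tight.

Suppose that an equilibrium $\mathbf x$ has $\delta\ne0$, and let $S=\{i:\delta_i>0\}$. Some class $k$ has more mass on $S$ in $\mathbf x$ than in $\mathbf x^*$. It therefore uses some $i\in S$ in $\mathbf x$ and some $j\notin S$ in $\mathbf x^*$. This gives the contradiction
$$u_{ki}(x_i)\ge u_{kj}(x_j)\ge u_{kj}(x_j^*)\ge u_{ki}(x_i^*)>u_{ki}(x_i).$$
So every equilibrium has $\delta=0$ and $\mu=0$, and (4) gives uniqueness.

For a tight pair, $\phi_{ki}(x_i^*)=0$. The derivative $\nu_i=\phi_{ki}'(x_i^*)>0$ does not depend on $k$, because $\Omega/W$ is constant where $i$ is the maximizer. For the other pairs, $\phi_{ki}(x_i^*)>0$ and $x_{ki}^*=0$. Near $\mathbf x^*$, (3) and (4) thus give
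$$\dot{\mathcal V}\le-c\|\delta\|^2-c\mu+O(\|\delta\|)\mu+o(\|\delta\|)(\|\delta\|+\mu)$$
for some $c>0$. This is negative for $\mathbf x\neq\mathbf x^*$, which proves asymptotic stability.

At any other rest point, some $x_{ki}=0$ has a positive growth rate, so that point is unstable. ∎

### B. Global Convergence for Concave Costs

Let $h$ be concave and $(x+\tau)h(x)$ convex. The second condition says that $\tilde h(X)$ is a convex function of $1/X$. Therefore
$$Y^2\tilde h'(Y)\Big(\frac1Y-\frac1X\Big)\le\tilde h(X)-\tilde h(Y)\le\tilde h'(Y)(X-Y). \tag{5}$$

**Lemma 1.** *Under these conditions, suppose that $i$ attains $U(\sigma)\ge0$. Put $\psi_s(X)=U(s)+s\tilde h(X)-\alpha_i/X$. For all $s>0$ and $X\in[\tau,1+\tau]$,*
$$\frac{X\psi_s(X)}{W(s)}\ge\frac{Y_i\psi_\sigma(X)}{W(\sigma)}. \tag{6}$$

*Proof.* Note that $\psi_\sigma(X)$ has the sign of $X-Y_i$, so (6) holds at $s=\sigma$. Also, $\partial_s\psi_s(X)=\tilde h(X)-\tilde h(Y)$.

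*Case 1: $s>\sigma$.* By (5),
$$\Omega W\,\partial_s\frac{\psi_s(X)}W=\frac{r(\tilde h(X)-\tilde h(Y))}{Y\tilde h'(Y)}-r+\frac{\alpha_i}X\ge\frac{\alpha_i-rY}X\ge0 .$$
Hence (6) follows from its validity at $\sigma$.

*Case 2: $s<\sigma$ and $X\ge Y_i$.* The function $\xi\mapsto\xi\psi_s(\xi)/W(s)$ is convex. Its tangent at $\xi=Y$, evaluated at $X$, equals
$$\frac{rY-\alpha_i}W+\frac{Y\tilde h'(Y)\Omega}W(X-Y).$$
For $s=\sigma$ and the tangent at $Y_i$, this is at least the right side of (6), since $\psi_\sigma$ is concave.

Now decrease $s$ for as long as $Y\le X$. Between breakpoints, the first term does not decrease and the second is constant. At a breakpoint, the point of tangency moves toward $X$, which cannot lower the value. So (6) holds in this range. Once $Y>X$, decreasing $s$ raises $\psi_s(X)\ge0$ and lowers $W$, so (6) continues to hold.

*Case 3: $s<\sigma$ and $X<Y_i$.* Put $n=Y_i/X>1$ and $E(s)=(U(s)+s\tilde h(X))/r_i$. Then $\psi_s(X)=-r_i(n-E)$ and $0\le E(\sigma)<1$. Using (5), $Y\ge Y_i$ and $r/r_i\ge\max(1,E)$, we get
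$$-\Omega E'\ge\Big(2-\frac1n\Big)\frac r{r_i}-E\ge D(E):=\Big(2-\frac1n\Big)\max(1,E)-E>0 .$$
If $E(s)\ge n$, then (6) is clear. Otherwise,
$$\ln\frac{|\psi_s(X)|/W(s)}{|\psi_\sigma(X)|/W(\sigma)}\le\int_0^n\Big(\frac1{D(E)}-\frac1{n-E}\Big)^+dE .$$
The integral over $[0,1]$ equals $\ln\frac{2n-1}n$. On $[1,n)$, the integrand is at most $1/E$ and vanishes beyond $n^2/(2n-1)$. The total is therefore at most $\ln n$, which is (6). ∎

**Theorem 2.** *Let $h\in\mathcal H$ be concave with $(x+\tau)h(x)$ convex. If the game is profitable, every interior solution of (2) converges to $\mathbf x^*$.*

*Proof.* For $x_i^*>0$, put $\bar\phi_i=\sum_kx^*_{ki}\phi_{ki}/x_i^*$. This function vanishes at $x_i^*$ and has derivative bounded below by a positive constant. Averaging (6) over the classes that use $i$ in $\mathbf x^*$ gives $\phi_{ki}\ge Y_i\bar\phi_i/(x_i+\tau)$ for every $k$. Hence
$$\sum_k(x_{ki}-x_{ki}^*)\phi_{ki}\ge\Big(\frac{x_iY_i}{x_i+\tau}-x_i^*\Big)\bar\phi_i=\frac{\tau\delta_i\bar\phi_i}{x_i+\tau}\ge c\delta_i^2 .$$
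For $x_i^*=0$ the same bound holds, since $\phi_{ki}(x_i)\ge cx_i$.

By (3), $\|\delta\|^2$ is integrable in time. It is also Lipschitz, so $\delta\to0$. The mass on pairs that are not tight then decays exponentially, and (4) finishes the proof. ∎

## V. Existence of Periodic Orbits

Fix a bounded open interval $I\subset(0,\infty)$ of unit costs and a number $\theta\in(0,1/4)$. We first prescribe periodic loads in a magnified version of the game. We then find classes that generate these loads, and add further classes that make the orbit attracting. The driving effect is that different classes average an oscillating load differently, as in the coexistence mechanism of Armstrong and McGehee [11]. Auxiliary symbols from Section IV are not carried over.

### A. A Limit System

The state is $Z=(Z_1,\dots,Z_M)$ with $Z_i=(P_i,Q_i)\in\mathbb R^2$. We take it modulo common translations and normalize by $\sum_iZ_i=0$. One should think of $P_i+sQ_i$ as the accumulated loss on blockchain $i$ for unit cost $s$.

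A *response* is a map $G(Z)\in\mathbb R^M$ that is a constant vector plus finitely many terms
$$(e_j-e_i)\,\Phi(Z_i-Z_j),\qquad\Phi(P,Q)=\mu\{(s,b):b<P+sQ\}. \tag{7}$$
Here $\mu$ is a positive measure with compact support in $I\times\mathbb R$. It has a continuous density, either in the plane or on one line $s=\mathrm{const}$, so $G$ is $C^1$. The term (7) describes processors that prefer $j$ to $i$ when the difference in accumulated loss exceeds their threshold $b$.

The limit system is
$$\dot Z_i=\big(G_i(Z)-a_i,\ H(G_i(Z))\big), \tag{8}$$
where $a_i\in\mathbb R$, $H\in C^1(\mathbb R)$ and $|H'-1|\le3\theta$.

Let $\mathcal W$ be the Banach space of continuous functions of mean zero on $\mathbb T=\mathbb R/\mathbb Z$. For $w\in\mathcal W$, let $a(w)$ be the unique number with $\int H(w+a(w))\,dt=0$. Put
$$z[w]=\big(w,\ H(w+a(w))\big)\in\mathcal W^2 .$$
The map $z$ is $C^1$, and
$$Dz[w]v=(v,\gamma\tilde v),\qquad\gamma=H'(w+a(w)),\qquad\tilde v=v-\frac{\int\gamma v}{\int\gamma}.$$

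For $\zeta\in\mathcal W^2$, let $\Gamma=(P,Q)$ be a primitive, which is a closed plane curve. We define two sets.

- $\zeta\in\mathcal L(t_1,t_2)$ if $Q(t_1)\ne Q(t_2)$ and, for some $s\in I$, the function $Y=P+sQ$ takes the value $Y(t_1)$ exactly at $t_1$ and $t_2$, with $\dot Y(t_1)>0>\dot Y(t_2)$.
- $\zeta\in\mathcal B$ if $\dot Q(0)\ne0$, $-\dot P(0)/\dot Q(0)\in I$, and $\Gamma(t)\ne\Gamma(0)$ for all $t\ne0$.

The first condition is open in $(\zeta,t_1,t_2)$ and invariant under positive scaling of $\zeta$. The second is open and invariant under all nonzero scalings.

We call $w\to w'$ a *$(t_1,t_2)$-link* if $z[w]-z[w']\in\mathcal L(t_1,t_2)$. Along a link, a suitable class moves from $w$ to $w'$ at time $t_1$ and returns at time $t_2$. We call $\{w,w'\}$ a *bar* if $z[w]-z[w']\in\mathcal B$.

### B. Choice of the Waveforms

In this subsection $H=H_0$, where $|H_0'-1|\le\theta$ and $H_0'$ has unbounded variation on every interval. For instance, $H_0'-1$ may be a small multiple of a Weierstrass function.

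**Lemma 2.** *Let $w\in\mathcal W$ be a nonzero trigonometric polynomial, and let $D=Dz[w]$.*

*(a) If $\gamma(t_1)\ne\gamma(t_2)$, there are $d_1,\dots,d_n\in\mathcal W$, $n\ge2$, with $\sum_jd_j=0$ and $Dd_j\in\mathcal L(t_1,t_2)$ for all $j$.*

*(b) There are $v,v'\in\mathcal W$ such that $Dv,Dv'\in\mathcal B$ and the vectors $(Dv)(0)$, $(Dv')(0)$ are linearly independent.*

*Proof.* Every interval contains a subinterval on which $w$ is strictly monotone. So $\gamma$ has unbounded variation on every interval.

(a) Let $\mathcal D=D^{-1}\mathcal L(t_1,t_2)$, an open cone, and let $J$ be the arc from $t_1$ to $t_2$. For $s\in I$, put $T_sv=v+s\gamma\tilde v$. This operator is invertible on $\mathcal W$. Indeed, $T_sv=y$ means $\tilde v=(y-c)/(1+s\gamma)$, and the constant $c$ is determined by $\int\gamma\tilde v=0$.

Let $\mathcal Y$ be the set of $C^1$ functions that are positive on $J$, negative on the opposite open arc, and have nonzero derivative at $t_1$ and $t_2$. It is open in the space of $C^1$ functions vanishing at $t_1$ and $t_2$. For $Y\in\mathcal Y$, the function $v=T_s^{-1}\dot Y$ lies in $\mathcal D$ provided that $\int_J\gamma\tilde v\ne0$.

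This linear functional of $Y$ is not identically zero. Since $\gamma$ is nonconstant on both arcs, we can choose $v$ with
$$\int v=\int\gamma v=0,\qquad\int_J\gamma v=1,\qquad\int_Jv=-s,$$
and then $\int_JT_sv=0$. Consequently, $\mathcal D$ is nonempty and its closure contains $T_s^{-1}\dot Y$ for every $Y\in\mathcal Y$.

Suppose that $0$ is not in the convex hull of $\mathcal D$. By the Hahn–Banach theorem, some continuous functional $\Lambda\ne0$ is nonnegative on $\mathcal D$. Represent $\Lambda T_s^{-1}$ by a signed measure $f_s$ of total mass zero. Then $\int\dot Y\,df_s\ge0$ for all $Y$ in the closure of $\mathcal Y$. Testing with smooth bumps shows that $f_s$ has a monotone density $F_s$ on each of the two open arcs. It may also have atoms at $t_1$ and $t_2$.

We have $\Lambda v=\int(1+s\gamma)\tilde v\,df_s$, and $\tilde v$ ranges over all continuous functions with $\int\gamma\tilde v=0$. Thus, for $s\ne s'$, there is a constant $\kappa$ such that
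$$(1+s\gamma)f_s-(1+s'\gamma)f_{s'}=\kappa\gamma\,dt. \tag{9}$$
At the common continuity points of $F_s$ and $F_{s'}$, this reads
$$F_s-F_{s'}=\gamma\,(\kappa-sF_s+s'F_{s'}).$$
Suppose the bracket is nonzero at such a point. Then, nearby, $\gamma$ agrees off a countable set with a function of bounded variation. Being continuous, $\gamma$ has bounded variation there, which is false. So the bracket vanishes, and $F_s=F_{s'}=\kappa/(s-s')$ almost everywhere.

All the densities therefore equal one constant $A_0$. By (9), the atom of $f_s$ at $t_j$ is $A_j/(1+s\gamma(t_j))$, with $A_j$ independent of $s$. The total mass is zero, so
$$A_0+\frac{A_1}{1+s\gamma(t_1)}+\frac{A_2}{1+s\gamma(t_2)}=0\qquad\text{for all }s\in I .$$
The two poles are distinct. Hence $A_0=A_1=A_2=0$ and $\Lambda=0$, a contradiction. Since $\mathcal D$ is a cone, (a) follows.

(b) Apply (a) with $t_1=0$ and any suitable $t_2$. Write $(Dd_j)(0)=(p_j,q_j)$, so that $p_j+s_jq_j>0$ for some $s_j\in I$. Since $\sum_j(p_j+s_1q_j)=0$, some $j$ has $p_j+s_1q_j<0$. Then $q_j\ne0$ and $-p_j/q_j\in I$.

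A curve from $\mathcal L(0,t_2)$ visits $\Gamma(0)$ only once, so $v=d_j$ satisfies $Dv\in\mathcal B$. The map $v\mapsto(Dv)(0)$ is onto $\mathbb R^2$ because $\gamma$ is nonconstant. A small perturbation of $v$ therefore gives $v'$. ∎

For a nonconstant continuous function $\gamma$, put
$$\mathcal T(\gamma)=\{(t_1,t_2):|\gamma(t_1)-\gamma(t_2)|\ge\tfrac14(\max\gamma-\min\gamma)\}.$$
Write $\hat z(w)=z[w](0)$.

**Lemma 3.** *There are arbitrarily large finite sets $V\subset\mathcal W$ of nonzero trigonometric polynomials, with $V=-V$, that have the following properties.*

*(a) $V$ is a union of groups whose intersection graph is connected. Each group has a nonconstant continuous function $\gamma$ such that, for all $(t_1,t_2)\in\mathcal T(\gamma)$, each member is joined to every other by a directed path of $(t_1,t_2)$-links in $V$.*

*(b) Suppose that $\xi:V\to\mathbb R^2$ has $\xi(w)-\xi(w')$ parallel to $\hat z(w)-\hat z(w')$ on every bar. Then $\xi=\lambda\hat z+c$ for some $\lambda\in\mathbb R$ and $c\in\mathbb R^2$.*

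Property (b) is a rigidity condition of the kind studied for parallel redrawings [12].

*Proof.* Start with the loop $\mathcal C$ of all time shifts of $\cos2\pi t$, and fix $w\in\mathcal C$ with its function $\gamma$. By openness, the directions in Lemma 2 can be taken to be trigonometric polynomials. By compactness, finitely many of them serve for all pairs in $\mathcal T(\gamma)$ and at all points of a neighborhood $\mathcal U_w$ of $w$ that avoids $0$.

Cover $\mathcal C$ by finitely many of these neighborhoods. Let $E\subset\mathcal W$ be a finite-dimensional Euclidean space of trigonometric polynomials containing $\mathcal C$ and all their directions. Next, cover $\mathcal C$ by finitely many open balls of $E$, centered on $\mathcal C$, such that the family is symmetric under negation and each closed ball lies in one of the chosen neighborhoods. The union $\mathcal K$ of the closed balls is compact, connected and symmetric.

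For each property, we find a finite subset of $\mathcal K$ all of whose finite supersets in $\mathcal K$ have that property. This proves the lemma.

(a) Fix a ball $B$, the function $\gamma$ of its neighborhood, and a pair in $\mathcal T(\gamma)$. For $w\in B$ and small $\epsilon>0$, the points
$$w,\quad w-\epsilon d_1,\quad w-\epsilon(d_1+d_2),\quad\dots,\quad w$$
form a closed path of links in $B$. Its first and last vertices can be perturbed independently. So all points near $w$ can reach one another, and by connectedness all points of $B$ can.

Now let $w\in\partial B$. Since $\sum_jd_j=0$, some $d_j$ points weakly inward, and some $-d_j$ does too. Perturbing them gives a link from $B$ to $w$ and a link from $w$ to $B$.

Thus every $w\in\bar B$ has paths to and from the center. They persist when $(w,t_1,t_2)$ is perturbed. By compactness of $\bar B\times\mathcal T(\gamma)$, finitely many intermediate vertices suffice. Put these and the centers into $V$, together with a point from each nonempty intersection of two balls. The groups are the sets $V\cap\bar B$.

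(b) Let $w\in\bar B$ and take $v,v'$ from Lemma 2(b). If $w\in\partial B$, change the sign of $v$ if necessary and perturb it so that it points strictly inward. Choose a small $\epsilon'>0$ and then a small $\epsilon>0$. The points
$$w,\qquad w'=w+\epsilon v,\qquad w''=w+\epsilon(v+\epsilon'v')$$
lie in $\bar B$ and are pairwise joined by bars. Their images under $\hat z$ are not collinear.

The same is true with $w$ replaced by any point of a relatively open neighborhood $O_w\subset\mathcal K$. If $w',w''\in V$, then $\xi$ agrees on $V\cap O_w$ with the unique map $\lambda\hat z+c$ that matches it at $w'$ and $w''$.

Cover $\mathcal K$ by finitely many $O_w$, and put their points $w',w''$ into $V$. From each nonempty overlap, add two points with different values of $\hat z$. Such points exist because the triangles above can be arbitrarily small. Since $\mathcal K$ is connected, all the maps $\lambda\hat z+c$ coincide. ∎

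### C. Realization of Prescribed Loads

Fix $V=\{w_1,\dots,w_M\}$ from Lemma 3. For a given $H$, put $a_i=a(w_i)$ and $\ell_i=w_i+a_i$, and let $Z_i^*$ be a primitive of $z[w_i]$. The sum $\sum_i\ell_i$ is constant because $V=-V$. If $G(Z^*(t))=\ell(t)$ for all $t$, then $Z^*$ is a periodic solution of (8).

**Lemma 4.** *There is a constant $C$ such that the following holds for all $H$ that are uniformly close enough to $H_0$ and satisfy $|H'-1|\le3\theta$. For every $C^1$ map $y:\mathbb T\to\mathbb R^M$ with constant coordinate sum, there is a response $G$ with*
$$G(Z^*(t))=y(t),\qquad\|DG(Z^*(t))\|\le C\Big(\|\dot y(t)\|+\int_{\mathbb T}\|\dot y\|\Big).$$

*Proof.* For each group, cover $\mathbb T$ by the interiors of finitely many short closed arcs. Call two arcs $A,A'$ *compatible* if $A\times A'\subset\mathcal T(\gamma)$. By compactness and openness, we can make the arcs so short that two conditions hold.

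- For compatible arcs, each member of the group is joined to every other by one path that serves for all pairs in $A\times A'$ and all $H$ near $H_0$.
- On each arc, $\gamma$ varies by at most one eighth of its range.

Let $A_+$ and $A_-$ be arcs containing a maximum and a minimum of $\gamma$. They are compatible, and every arc is compatible with one of them.

Since the intersection graph of the groups is connected, $\dot y$ is a sum of terms $(e_j-e_i)J$. Here $w_i$ and $w_j$ lie in one group, $J\in\mathcal W$, and $|J|\le C\|\dot y\|$ pointwise.

Split the positive and negative parts of $J$ by a partition of unity. Balance each piece against a multiple of a fixed continuous probability density on $A_+$ or $A_-$. What remains is a multiple of the difference of those two densities. This writes $J$ as a bounded number of differences $J_1-J_2$, where $J_1,J_2\ge0$ are continuous, have equal integrals, and are supported on compatible arcs $A,A'$. They are bounded by $C(|J|+\int|J|)$.

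By telescoping along a path, it suffices to realize $(e_j-e_i)(J_1-J_2)$ when $w_i\to w_j$ is a link for all pairs in $A\times A'$. Let $\Gamma=Z_i^*-Z_j^*=(P,Q)$. Each such pair $(t_1,t_2)$ determines $(s,b)$ through
$$P(t_j)+sQ(t_j)=b,\qquad j=1,2.$$
The resulting map is injective on the open set of link pairs, because the line has one upward and one downward crossing. It is a local $C^1$ diffeomorphism, because the crossings are transversal and $Q(t_1)\ne Q(t_2)$.

Let $\mu$ be the image of $J_1(t_1)J_2(t_2)\,dt_1dt_2/\int J_1$ under this map. It has a continuous, compactly supported density, also denoted by $\mu$. The inequality $b<P(t)+sQ(t)$ holds exactly on the arc from $t_1$ to $t_2$. Hence the function $\Phi$ in (7) satisfies
$$J_1(t)-J_2(t)=\frac d{dt}\Phi(\Gamma(t))=\int(\dot P+s\dot Q)\,\mu(s,P+sQ)\,ds .$$

Wherever the density in this integral is nonzero, $t$ is a crossing time. Then either $t\in A$ and $\dot P+s\dot Q\ge c$, or $t\in A'$ and $\dot P+s\dot Q\le-c$, with a uniform $c>0$. The two arcs are disjoint, so
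$$\|\nabla\Phi(\Gamma(t))\|\le C\int\mu(s,P+sQ)\,ds\le\frac Cc\,(J_1+J_2)(t).$$
Summing the terms and adding a constant vector gives $G$. ∎

### D. Asymptotic Stability of the Orbit

We now add classes of very small mass whose threshold lines are tangent to the orbit. They barely affect the loads, but each contracts one direction of the linearized flow. We compose these contractions as in Kaczmarz's method [13].

**Lemma 5.** *There are $H$ with $|H'-1|\le3\theta$ and a response $G$ such that $G(Z^*)=\ell$ and all Floquet multipliers of $Z^*$ in (8), apart from a simple multiplier $1$, lie inside the unit circle.*

*Proof.* The variational equation is $\dot\xi_i=(1,H'(\ell_i))\,(DG\,\xi)_i$, modulo translations. Let $G_0$ be the response given by Lemma 4 for $y=\ell$. With $G=G_0$, the coefficient matrix has norm at most a constant $C_0$ that does not depend on $H$. We use the inner product
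$$\langle\xi,\xi'\rangle=\sum_i\xi_i^\top S^{-1}\xi_i',\qquad S=\begin{pmatrix}1&1\\1&1+\theta\end{pmatrix}.$$
Note that $S(1,s)^\top=(1+s)(1,\beta(s))^\top$, where $\beta(s)=1+\theta s/(1+s)$.

*Step 1: a contracting product.* For a bar $\{w_i,w_j\}$, let $s\in I$ satisfy $(1,s)\cdot(\hat z(w_i)-\hat z(w_j))=0$. Define
$$R\xi=\big[(1,s)\cdot(\xi_i-\xi_j)\big]\,(e_i-e_j)\otimes(1,\beta(s)).$$
This operator is self-adjoint and positive semidefinite. By Lemma 3(b), the common kernel of these operators is the line $L$ spanned by $\dot Z^*(0)$, computed with $H_0$.

The product of $e^{-R}$ over all bars preserves $L^\perp$. Its norm there is less than $1$, since a vector whose norm is preserved lies in every kernel. Repeating the product gives a list of bars with operators $R_1,\dots,R_n$ and unit costs $s_1,\dots,s_n$ such that
$$\big\|e^{-R_n}\cdots e^{-R_1}|_{L^\perp}\big\|\le\tfrac14e^{-C_0}. \tag{10}$$

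*Step 2: times and slopes.* Choose $0<\hat t_1<\dots<\hat t_n$, as close to $0$ as needed below. For the $\nu$th bar $\{w_i,w_j\}$, require $\dot w_i(\hat t_\nu)\ne\dot w_j(\hat t_\nu)$. Require also that the $2n$ loads $\ell_i(\hat t_\nu),\ell_j(\hat t_\nu)$ be distinct. Each successive choice excludes only finitely many times.

Fix a compactly supported $C^1$ function $\chi$ with $|\chi'|\le1$ and $\chi'(0)=1$. For each load value $y_0$ belonging to the $\nu$th bar, add to $H_0(y)$ the bump
$$\sigma\big(\beta(s_\nu)-H_0'(y_0)\big)\,\chi\big((y-y_0)/\sigma\big).$$
For small $\sigma$ the supports are disjoint. The resulting $H$ satisfies $|H'-1|\le3\theta$ and $|H-H_0|=O(\sigma)$.

Each $\ell_i$ spends time $o(1)$ in the supports, so each $a_i$ changes by $o(\sigma)$. It follows that $H'(\ell_i(\hat t_\nu))$ and $H'(\ell_j(\hat t_\nu))$ tend to $\beta(s_\nu)$ as $\sigma\to0$. Fix a small $\sigma$.

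*Step 3: removing double tangencies.* For the $\nu$th bar, the curve $\Gamma=Z_i^*-Z_j^*=(P,Q)$ is $C^2$. Near $\hat t_\nu$ it has no multiple points, and $s(t)=-\dot P/\dot Q$ lies in $I$. At $\hat t_\nu$,
$$\ddot P+s\ddot Q=(1+sH'(\ell_i))\dot w_i-(1+sH'(\ell_j))\dot w_j\ne0$$
by Step 2. So $s$ can serve as a local parameter, with inverse $t(s)$.

Put $b(s)=P(t(s))+sQ(t(s))$, so that $b'(s)=Q(t(s))$. Consider the zeros of $P(t')+sQ(t')-b(s)$ with $t'\ne t(s)$. The $s$-derivative there is $Q(t')-Q(t(s))$, which is nonzero because $\Gamma(t(s))$ is not a multiple point. These zeros therefore form a $C^1$ curve, and nontransversal crossings are critical points of $s$ on that curve.

By Sard's theorem, we can move $\hat t_\nu$ arbitrarily little so that the tangent line at $\hat t_\nu$ meets $\Gamma$ transversally at all other times. There are finitely many such times.

*Step 4: adding the classes.* Let $(s,b)$ describe this tangent line, and put $Y=P+sQ$. Add to $G_0$ a term (7) supported at this value of $s$, with threshold density $c_\rho(1-|b'-b|/\rho)^+$ in the variable $b'$. Normalize it so that
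$$k_\rho(t)=c_\rho\big(1-|Y(t)-b|/\rho\big)^+$$
has integral $1$.

The tangency contributes order $c_\rho\sqrt\rho$ to this integral, and each other crossing contributes $O(c_\rho\rho)$. Hence $k_\rho\,dt$ converges to the unit mass at $\hat t_\nu$ as $\rho\to0$. In the variational equation, the new term is $-k_\rho(t)R_\nu(t)\xi$, where $R_\nu(t)$ is continuous and $R_\nu(\hat t_\nu)$ is as close to $R_\nu$ as we wish.

Along $Z^*$, the new term changes the loads by a function with derivative $(e_j-e_i)k_\rho\dot Y$. Since $\dot Y(\hat t_\nu)=0$, this derivative tends to $0$ in $L^1$. Do this for every $\nu$, and cancel the total change exactly by a further response from Lemma 4. The derivative of that response along $Z^*$ also tends to $0$ in $L^1$.

The sum $G$ of all these responses satisfies $G(Z^*)=\ell$. Let $\Psi$ be the propagator of the variational equation for $G_0$. By Gronwall's inequality, the monodromy for $G$ converges as $\rho\to0$ to
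$$\Psi(1,\hat t_n)\,e^{-R_n(\hat t_n)}\,\Psi(\hat t_n,\hat t_{n-1})\cdots e^{-R_1(\hat t_1)}\,\Psi(\hat t_1,0).$$
The first factor has norm at most $e^{C_0}$. The other propagators are close to the identity, uniformly in $H$, when $\hat t_n$ is small.

Choose $\hat t_n$, then $\sigma$, then $\rho$ small. By (10), the monodromy has norm at most $1/2$ on $\dot Z^*(0)^\perp$. It fixes $\dot Z^*(0)$, so the induced map on the quotient by this vector is a strict contraction. ∎

### E. Periodic Orbits of the Game

We use the following standard consequence of the Poincaré map [14]. Suppose that a $C^1$ vector field has a periodic orbit with multipliers as in Lemma 5. Then every sufficiently $C^1$-close field has a nearby orbit of the same kind, which attracts a fixed neighborhood of the original orbit.

**Theorem 3.** *Fix $\tau>0$ and a nonempty bounded open interval $I\subset(0,\infty)$. There is an open and dense set $\mathcal H_I\subset\mathcal H$ with the following property. For each $h\in\mathcal H_I$, there is a profitable game (1) with finitely many blockchains and classes, distinct fees, and distinct unit costs in $I$, in which every solution of (2) from some nonempty open set of interior states converges to a periodic orbit with nonconstant loads. The limit orbit may depend on the initial state. The conclusion persists under small changes of $h$, the fees, the masses and the unit costs.*

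*Proof.* Fix $h_0\in\mathcal H$ and a small $\theta$. Put $x_0=1/M$ and $\omega=h_0'(x_0)$. In Lemma 3, take $M$ so large that
$$\omega(x_0+\tau)>h_0(x_0)\sup I. \tag{11}$$
Take $H$, $G$ and $a_i$ from Lemma 5. After translating the load variable, we may assume $\sum_ia_i=0$, and hence $\sum_iG_i=0$.

*Finitely many classes.* In (7), replace the step function by the logistic function $\varphi(y)=1/(1+e^{-\lambda y})$. For large $\lambda$, this mollification changes $G$ little in $C^1$ on compact sets. Fix such a $\lambda$ and replace the integrals by Riemann sums. We obtain a $C^1$ approximation
$$\hat G(Z)=\ell^0+\sum_k\mu_k(e_{j_k}-e_{i_k})\,\varphi\big((1,s_k)\cdot(Z_{i_k}-Z_{j_k})-b_k\big),$$
where the sum is finite, $\mu_k>0$, $s_k\in I$ and $\sum_i\ell_i^0=0$. With $\hat G$ in place of $G$, system (8) still has an attracting periodic orbit with nonconstant loads.

*Costs and fees.* Let $\Delta$ be a compactly supported $C^1$ function with $|\Delta'|\le4\theta$ that equals $H(y)-y$ near all loads on this orbit. For small $\eta>0$, define
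$$h(x)=h_0(x)+\omega\eta\,\Delta\Big(\frac{x-x_0}\eta\Big),\qquad\alpha_i=\omega(x_0+\tau)(x_0+\tau+\eta a_i).$$
Then $h\in\mathcal H$, and its $C^1$ distance from $h_0$ is at most $4\theta\max h_0'+O(\eta)$.

At the load $x_i=x_0+\eta y$, we have $u_{ki}=c_k-\omega\eta\,(p_i(y)+s_kq(y))$, where $c_k$ is a constant and
$$p_i(y)=\frac{(x_0+\tau)(y-a_i)}{x_0+\tau+\eta y},\qquad q(y)=\frac{h(x_0+\eta y)-h_0(x_0)}{\omega\eta}.$$
As $\eta\to0$, the pair $(p_i,q)$ converges in $C^1$ to $(y-a_i,H(y))$ near the loads on the orbit.

*Reduction of (2).* For probability vectors $\pi_k$, set
$$x_{ki}=m_k\frac{\pi_{ki}\,e^{-\lambda(P_i+s_kQ_i)}}{\sum_j\pi_{kj}\,e^{-\lambda(P_j+s_kQ_j)}}. \tag{12}$$
Direct differentiation shows that (12) solves (2) whenever
$$\dot Z_i=\frac{\omega\eta}\lambda\big(p_i(y_i),q(y_i)\big),\qquad y_i=\frac{x_i-x_0}\eta, \tag{13}$$
modulo common translations.

For the $k$th term of $\hat G$, create a class with unit cost $s_k$ and mass $\eta\mu_k$. Let $\pi_k$ be supported on $\{i_k,j_k\}$, with $\pi_{kj_k}/\pi_{ki_k}=e^{-\lambda b_k}$. For each blockchain $i$, add a class with $\pi=e_i$, any unit cost in $I$, and mass
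$$x_0+\eta\ell_i^0-\eta\sum_{k:\,i_k=i}\mu_k .$$
For small $\eta$, all masses are positive and sum to $1$. Moreover, $y=\hat G(Z)$. After rescaling time, (13) is therefore $C^1$-close to (8) with response $\hat G$. Fix $\eta$ small enough that (13) has an attracting periodic orbit with nonconstant loads.

*An open set of states.* The reduced vector field depends continuously, in $C^1$, on $h$, the fees, the masses, the unit costs and $\pi$. We may thus make the fees distinct and the unit costs distinct. We may also let $\pi$ range over an open set of strictly positive probability vectors, keeping one fixed point $Z^0$ in the basin of the periodic orbit.

At $Z=Z^0$, formula (12) is a homeomorphism from $\pi$ to the state $\mathbf x$. This gives the required open set of interior states.

*Profitability.* At the equilibrium, some blockchain has load at most $x_0$. Class $k$ therefore earns at least $\min_i\alpha_i/(x_0+\tau)-s_kh(x_0)$. This is positive by (11), provided that $\eta$ and the last perturbations are small.

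All these conclusions persist under small changes of $h$ and the other parameters. Since $h_0$ and $\theta$ were arbitrary, the theorem follows. ∎

**Corollary 1.** *Fix $\tau>0$. For a residual set of $h\in\mathcal H$, the conclusion of Theorem 3 holds for every interval $I$. For each fixed $I$, it holds for a set of polynomials that is dense in $\mathcal H$.*

*Proof.* For the first claim, intersect the sets $\mathcal H_I$ over intervals with rational endpoints. For the second, polynomials are dense in the open dense set $\mathcal H_I$. ∎

## VI. Performance Evaluation

We apply the results to the example of [1], where $h(x)=\ln(1+x)$, $\tau=0.01$, and the fees are $0.7,0.5,0.3,0.1$. The function $h$ is concave, and
$$\big((x+\tau)h(x)\big)''=\frac{2+x-\tau}{(1+x)^2}>0 .$$
In every state, some blockchain has $\alpha_i/(x_i+\tau)\ge1.6/1.04>1.5$, while $h<0.7$. The game is therefore profitable for any classes with unit costs in $(0,2]$. By Theorem 2, all its interior solutions converge.

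In contrast, Corollary 1 gives polynomials arbitrarily $C^1$-close to $\ln(1+x)$ for which profitable games have attracting cycles, with all unit costs in $(1,1+10^{-9})$. These games have their own fees and numbers of blockchains.

When the spread of costs is small, the oscillations must be small on average. Suppose that $|s_k-s_0|\le\epsilon$ for all $k$, and let $\delta_i=x_i-x_i^*$. The unweighted relative entropy satisfies
$$\dot{\mathcal V}\le\sum_{k,i}(x_{ki}-x_{ki}^*)\big(u_{ki}(x_i)-u_{ki}(x_i^*)\big)\le-s_0(\min h')\|\delta\|_2^2+2\epsilon(\max h')\|\delta\|_2 .$$
So on every interior solution, the long-run root mean square of $\|\delta\|_2$ is at most $2\epsilon\max h'/(s_0\min h')$.

## VII. Conclusion

We have studied blockchain selection by processors that differ only in their cost per PoW solution. With distinct fees, local stability holds for every cost function in $\mathcal H$. For an open and dense set of cost functions, global convergence fails in some instance, whatever open interval the unit costs are confined to. Two shape conditions on the cost function restore convergence in profitable games. Our construction uses compactness and gives no explicit instance. The smallest numbers of blockchains and classes that allow an attracting cycle remain open.
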